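# On the Complexity of Optimal Fair Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair representation is a randomized encoding of the data on which every classifier is fair. For one binary label, Agarwal and Deshpande construct such an encoding that loses no accuracy against the best fair classifier. An encoding that serves several tasks can be forced to lose accuracy, and the problem is then to minimize this cost. We determine the complexity of that problem.

For every fairness criterion given by linear inequalities, we compute a fair representation within $\varepsilon$ of the minimum cost in time $n^{O(t)}$. Here $n$ is the size of the data table and $t$ is the sample complexity of a single task. The exponent does not depend on the number of tasks or groups. Under Gap-ETH, it is optimal up to a constant factor for classification, regression and general bounded losses. The same reduction gives tight lower bounds for Wasserstein barycenters and free games.

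For high-dimensional data and two groups, we show that it is NP-hard to beat the trivial cost $1/4$, even when a deterministic fair representation of almost zero cost exists. In contrast, a task-independent quantum encoding always achieves cost $1/2-1/\pi+\varepsilon\approx 0.18$.

## 1 Introduction

Learned models now take part in decisions about loans, jobs and admissions, and a large literature studies how to keep these decisions fair to protected groups. For a single prediction task, the theory is well developed. The most accurate randomized classifier satisfying Demographic Parity (DP), Equal Opportunity (EO) or Predictive Equality (PE) is the solution of a linear program [15, 29].

Fair representation asks for more. A regulator encodes the data once, so that every classifier built on the encoding is fair, and hands it to users who need not be trusted [14, 22, 24, 30]. Agarwal and Deshpande [2] measure an encoding by its *cost of fair representation*, the accuracy lost against the best fair classifier on the raw data. They ask for the representation of minimum cost. For one binary label, they obtain cost zero by sorting each group by score. They leave open multi-class labels, regression, approximate fairness and other criteria.

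For one known task, the regulator could simply publish the decisions of the optimal fair classifier. The reason to publish a representation is to serve many users with different tasks. Cost zero is then impossible in general, and practice relies on heuristics. We ask whether the *best possible* representation can be found efficiently. The answer is governed by a statistical quantity: the exponent of the running time is the number of samples that a single user needs to learn a good decision.

**Roadmap of the paper.** Sections 1.1 and 1.2 describe the results and earlier work, and Section 2 states the problem. Section 3 characterizes near-optimal fair representations and computes them. Section 4 proves that the running time is optimal. Section 5 treats high-dimensional data, and Section 6 lists open questions.

### 1.1 Our Results

- **An approximation scheme for every linear criterion** (Theorems 1 and 2). Any fair representation can be replaced, with little loss on all tasks at once, by one that outputs a short list of individuals. A linear program over such lists comes within $\varepsilon$ of the minimum cost in time $n^{O(t)}$, with $t$ as in Table 1. It meets the fairness constraints without any slack.

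- **Matching lower bounds** (Theorem 3). Under Gap-ETH, every exponent in Table 1 is optimal up to an absolute constant, already for exact DP. The bound in row (a) also holds for two groups under equalized odds. As a consequence, the $n^{O(\varepsilon^{-2}\log n)}$ algorithm for free games [1] has the optimal exponent.

- **A sharp threshold in high dimension** (Theorems 4 and 5). When the features are bit strings, it is NP-hard to beat an encoding that ignores the tasks, even if almost zero cost is attainable. This holds for every fixed number of groups and along the whole fairness-accuracy trade-off. For two groups, a constant number of qubits suffices to cross the threshold.

| Row | Tasks | Exponent $t$ |
|---|---|---|
| (a) | $c$ actions, arbitrary losses in $[0,1]$ | $(\log c)/\varepsilon^2$ |
| (b) | classification with any number of classes | $1/\varepsilon^2$ |
| (c) | least-squares regression in any dimension | $1/\varepsilon$ |
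| (d) | as in (a), under DP, when cost zero is attainable | $(\log c)/\varepsilon$ |

*Table 1. Coming within $\varepsilon$ of the minimum cost takes time $n^{\Theta(t)}$. The lower bounds assume Gap-ETH.*

### 1.2 Related Work

McNamara et al. [24] introduced the cost of mistrust, and we use the variant defined in [2]. Lechner et al. [20] show that task-independent fair representations cannot exist in several settings. He et al. [17], Strack and Yang [26] and Ercan [13, Section 29] study when one signal independent of the protected attribute is best for every decision problem. These results concern existence. Kozdoba et al. [19] use structural properties of optimal representations to compute a fairness-performance frontier numerically.

The correspondence between DP-fair representations and couplings of the groups is known [9, 26]. For squared loss it leads to Wasserstein barycenters [3]. The closest earlier hardness result is that of Altschuler and Boix-Adserà [4], which excludes barycenter algorithms that are polynomial in both the input size and $1/\varepsilon$. Theorem 3 determines the exponent for every small fixed $\varepsilon$.

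Our algorithm adapts a familiar idea, which is to replace a mixture by a small sample and enumerate the samples. It has been used for clustering [18], equilibria [21], signaling [7] and free games [1]. The additional point here is that sampling can be carried out as post-processing of the representation, so it preserves every linear fairness criterion exactly. For free games, Aaronson et al. [1] prove an upper bound with exponent $\varepsilon^{-2}\log n$. The earlier lower bounds known to us [1, 23] have $\varepsilon^{-1}$ in place of $\varepsilon^{-2}$.

A reduction to fair representation must fix each group's feature distribution without knowing a solution. We do this with a one-time pad, in the spirit of two-prover zero knowledge [5]. We enlarge the gap with random signs, as in the usual embedding of $\ell_2$ into $\ell_1$. Theorem 4 rests on Håstad's theorem [16]. The quantum encoding builds on Wiesner's conjugate coding [28]. Quantum advantages under similar obliviousness constraints are known for specific tasks [25].

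## 2 Problem Formulation

### 2.1 Setup

An individual $\omega=(x,z)$ has features $x\in\mathcal X$ and group $z\in\mathcal Z$. Individuals are drawn from a distribution $\mathcal P$ with finite support $\Omega$.

**Definition 2.1 (Task).** A task consists of an action set $\mathcal A$ and a loss $\ell(a,\omega)\ge 0$, already averaged over any label $Y$. For a distribution $p$ on $\Omega$, write $\ell(a,p)=\mathbb E_{\omega\sim p}\,\ell(a,\omega)$. We consider three kinds of task.

- *Bounded loss:* $|\mathcal A|\le c$, where $c\ge2$, and $\ell\in[0,1]$.
- *Classification:* $\ell(a,\omega)=\Pr[Y\ne a\mid\omega]$.
- *Regression:* $\ell(a,\omega)=\mathbb E[\|a-Y\|^2\mid\omega]$, with $Y$ in a Euclidean unit ball.

**Definition 2.2 (Fairness Criterion).** A criterion is a finite list of inequalities $\langle\phi_i,f\rangle\le\tau_i$ on randomized classifiers $f:\Omega\to[0,1]$, all of which hold for constant classifiers.

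This covers DP, EO, PE and equalized odds, their additive and ratio relaxations, and overlapping groups. It also covers individual fairness [12] and group-blindness, which is the constraint $f(x,z)=f(x,z')$.

### 2.2 Optimal Fair Representation Problem

**Definition 2.3 (Fair Representation [2]).** A representation is a randomized map $R(r\mid\omega)$ from $\Omega$ to a finite set. It is fair if the classifier $R(S\mid\cdot)$ satisfies the criterion for every set $S$ of values.

Any randomized function of a fair representation is fair, because its classifiers are convex combinations of the classifiers $R(S\mid\cdot)$. Under DP, fairness means that $R$ is independent of $Z$.

**Definition 2.4 (Cost of Fair Representation).** Given tasks $\ell_1,\dots,\ell_m$, let
$$\mathcal L_j(R)=\sum_r\min_a\sum_\omega\mathcal P(\omega)R(r\mid\omega)\,\ell_j(a,\omega),\qquad \mathcal L(R)=\frac1m\sum_j\mathcal L_j(R).$$
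Let $\mathcal L_j^*$ be the infimum of $\mathcal L_j$ over fair representations. This is the loss of the best fair decision rule for task $j$ alone. Define
$$\mathrm{CFR}(R)=\mathcal L(R)-\frac1m\sum_j\mathcal L_j^*,\qquad \mathrm{OPT}=\inf_{R\text{ fair}}\mathrm{CFR}(R).$$

With finite action sets the infimum is attained, since values leading to the same $m$ actions can be merged.

**Problem 2.5.** How much time is needed to find a fair representation with $\mathrm{CFR}(R)\le\mathrm{OPT}+\varepsilon$?

Until Section 5, the input is a table of $n$ bits listing $\mathcal P$, the criterion and the losses. For regression it lists the conditional means. The conditional variances cancel in CFR.

Our lower bounds use the following form of the correspondence with couplings. Suppose there are $K$ equally likely groups. For a tuple $\mathbf x=(x_z)_{z\in\mathcal Z}$ and a representation $R$, put
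$$\Lambda(\mathbf x)=\frac1m\sum_j\min_a\frac1K\sum_z\ell_j(a,x_z,z),\qquad \kappa(R)=\sum_r\min_z\Pr[R=r\mid Z=z].$$
The representation is DP-fair exactly when $\kappa(R)=1$. For two groups, $1-\kappa(R)$ is the largest DP violation of any classifier over $R$.

**Lemma 2.6.** *Every representation satisfies $\mathcal L(R)\ge\kappa(R)\min_{\mathbf x}\Lambda(\mathbf x)$. The minimum of $\mathcal L$ over DP-fair representations equals the minimum of $\mathbb E\Lambda(\mathbf x)$ over couplings of the group distributions.*

*Proof.* Fix $r$ with $\kappa_r=\min_z\Pr[R=r\mid Z=z]>0$. Draw the $x_z$ independently, each from the law of $X$ given $R=r$ and $Z=z$. The contribution of $r$ to $\mathcal L_j(R)$ is
$$\min_a\frac1K\sum_z\Pr[R=r\mid Z=z]\,\mathbb E\,\ell_j(a,x_z,z)\ \ge\ \kappa_r\,\mathbb E\min_a\frac1K\sum_z\ell_j(a,x_z,z).$$
Averaging over $j$ and summing over $r$ proves the first claim. If $R$ is DP-fair, drawing $r$ and then $\mathbf x$ gives a coupling with $\mathbb E\Lambda\le\mathcal L(R)$.

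Conversely, given a coupling, encode $(x,z)$ by a tuple drawn from it conditionally on $x_z=x$. The tuple has the same law in every group. Given the tuple, $Z$ is uniform and $X=x_Z$. So this representation is fair and has loss $\mathbb E\Lambda$. ∎

**Example 2.7.** Let $X$ and $Z$ be independent uniform bits, with labels $Y_1=X$ and $Y_2=X\oplus Z$. Each label is itself a DP-fair classifier, so $\mathcal L_1^*=\mathcal L_2^*=0$. For every pair $(x_0,x_1)$, the two groups have different labels on exactly one task. Hence $\Lambda\equiv1/4$ and $\mathrm{OPT}=1/4$. This is the CHSH game [8], with the group as one player's question and the task as the other's.

## 3 Characterizing Near-Optimal Fair Representations

**Definition 3.1 (Resampling).** Let $p_r$ be the law of $\omega$ given $R=r$. The representation $R^{(t)}$ draws $r$ according to $R$, and then publishes only a list $s\in\Omega^t$ of $t$ independent samples from $p_r$.

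Write $\hat p_s$ for the empirical distribution of $s$, and let $\hat a_j(s)$ minimize $\ell_j(a,\hat p_s)$.

**Theorem 1.** *If $R$ is fair, so is $R^{(t)}$. For every task $j$, the rule $\hat a_j$ applied to $R^{(t)}$ has loss at most $\mathcal L_j(R)+\eta$. Here $\eta=\sqrt{\ln c/(2t)}$ for bounded losses, $\eta=1/\sqrt t$ for classification, and $\eta=1/t$ for regression.*

*Proof.* The list is a randomized function of $R$, so it is fair. Given $R=r$, the true individual and the $t$ listed individuals are independent samples from $p_r$. Thus any rule $\hat a$ has loss
$$\sum_r\Pr[R=r]\ \mathbb E_{s\sim p_r^t}\,\ell_j(\hat a(s),p_r).\tag{1}$$

Fix $p=p_r$, and let $a^*$ minimize $\ell_j(a,p)$. Then
$$\ell_j(\hat a_j(s),p)-\ell_j(a^*,p)\le\max_a\big[\ell_j(a,p)-\ell_j(a,\hat p_s)\big]+\big[\ell_j(a^*,\hat p_s)-\ell_j(a^*,p)\big].$$
The last bracket has mean zero. For bounded losses, Hoeffding's lemma bounds the expected maximum by $\sqrt{\ln c/(2t)}$.

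An average of $t$ independent, identically distributed vectors of norm at most $1$ has mean squared error at most $1/t$. For classification, apply this to the vectors of class probabilities. The maximum is at most the Euclidean error, whose mean is at most $1/\sqrt t$. For regression, apply it to the vectors $\mathbb E[Y\mid\omega]$. There the excess loss equals the squared error. ∎

### 3.1 Finding a Near-Optimal Fair Representation by Linear Programming

The rules $\hat a_j$ do not depend on $R$. We can therefore fix them first and optimize the representation afterwards.

**Theorem 2.** *Let $t$ be as in Table 1. In rows (a)–(c), for every criterion, a fair representation of cost at most $\mathrm{OPT}+\varepsilon$ can be computed in time $n^{O(t)}$. In row (d), time $n^{O(t)}$ suffices to compute a DP-fair representation whose cost is at most $\varepsilon$ whenever $\mathrm{OPT}=0$.*

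*Proof.* Given a list length $t'$ and rules $\hat a_j$, minimize
$$\frac1m\sum_{j,s,\omega}\mathcal P(\omega)R(s\mid\omega)\,\ell_j(\hat a_j(s),\omega)$$
over randomized maps $R$ from $\Omega$ to $\Omega^{t'}$, subject to
$$\sum_s\max\{0,\langle\phi_i,R(s\mid\cdot)\rangle\}\le\tau_i\quad\text{for all }i.$$
The left side is the maximum of $\langle\phi_i,R(S\mid\cdot)\rangle$ over sets $S$, so the constraints say exactly that $R$ is fair. With one auxiliary variable for each pair $(i,s)$, this is a linear program of size $n^{O(t')}$.

Its objective is at least $\mathcal L(R)$. By Theorem 1, its optimum is at most $\eta$ plus the infimum of $\mathcal L$ over fair representations. Choosing $t'$ so that $\eta\le\varepsilon$ proves rows (a)–(c). For row (d), use the same program with the rules from the next lemma.

**Lemma 3.2.** *Under DP, for each bounded-loss task $j$, there is an efficiently computable rule with the following property. If $R$ is fair and $\mathcal L_j(R)=\mathcal L_j^*$, the rule has loss at most $\mathcal L_j^*+3(1+\ln c)/t'$ on $R^{(t')}$.*

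*Proof.* Drop the index $j$. The value $\mathcal L^*$ is the minimum loss of a rule $h(a\mid x,z)$ subject to $\sum_x\mathcal P(x\mid z)h(a\mid x,z)=q(a)$ for all $a,z$, where $q\ge0$ is a variable. Solving the dual linear program gives $\varphi$ and $\lambda$ with
$$\mathbb E\varphi(\omega)=\mathcal L^*,\qquad \varphi(x,z)+\lambda(a,z)\le\ell(a,x,z),\qquad \bar\lambda(a):=\mathbb E\lambda(a,Z)\ge0.$$
Raise $\lambda(a,z)$ to $\min_x[\ell(a,x,z)-\varphi(x,z)]$. These conditions still hold, and now $|\lambda(a,z)-\lambda(a',z)|\le1$. Define
$$D(a,\omega)=\ell(a,\omega)-\varphi(\omega)-\lambda(a,z)+\bar\lambda(a).$$
Then $D\ge0$ and $|D(a,\omega)-D(a',\omega)|\le3$. The rule picks an action for which $D$ vanishes on the whole list, and an arbitrary action if there is none.

Since $R$ is DP-fair, each $p_r$ has the same group proportions as $\mathcal P$. Hence $\ell(a,p_r)=\mathbb E_{p_r}D(a,\omega)+\mathbb E_{p_r}\varphi$. By (1), the loss of the rule is $\mathcal L^*$ plus its expected value of $D$. The same identity and $\mathcal L(R)=\mathcal L^*$ show that, for each $r$, some action has $D=0$ on the support of $p_r$. In particular, $D\le3$ on that support.

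If $p_r(D(a,\cdot)>0)>u$, then $D(a,\cdot)$ vanishes on the list with probability at most $e^{-ut'}$. A union bound over the actions shows that the expected value of $D$ is at most
$$3\int_0^\infty\min\{1,ce^{-ut'}\}\,du=\frac{3(1+\ln c)}{t'}.\qquad∎$$

Taking $t'=\lceil3(1+\ln c)/\varepsilon\rceil$ completes the proof of Theorem 2. ∎

**Remark 3.3.** Theorem 1 holds task by task. The same program can therefore approximately minimize the worst cost $\max_j(\mathcal L_j(R)-\mathcal L_j^*)$, or any weighted average of the costs.

## 4 Optimality of the Running Time

We use the Gap Exponential Time Hypothesis [11, 23] in its standard bounded-occurrence form.

**Hypothesis 4.1 (Gap-ETH).** There are constants $\gamma_0,\delta_0>0$ and $B$ with the following property. Consider 3-CNF formulas with $M$ clauses, in which each variable occurs at most $B$ times. No algorithm running in time $O(2^{\delta_0M})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\gamma_0M$ clauses.

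We call formulas of the second kind *far from satisfiable*.

**Theorem 3.** *Assume Gap-ETH. There are constants $\delta,\varepsilon_0>0$ such that the following holds for every fixed $\varepsilon\le\varepsilon_0$, every fixed $c\ge2$, and each row of Table 1. No algorithm running in time $O(n^{\delta t})$ has the guarantee of Theorem 2, even for exact DP.*

*In rows (a)–(c), no such algorithm can estimate $\mathrm{OPT}$ within $\varepsilon$. In row (d), none can distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}>\varepsilon$. Binary labels suffice in row (b), and scalar labels suffice in row (c).*

The proof uses the following terminology.

**Definition 4.2 (Tests and Rounds).** A *test* consists of distinct groups $z,z'$ and maps $\psi,\psi':\mathcal X\to\{0,1\}^3$. We require each map to take each value with probability at most $1/2$. A tuple $\mathbf x$ *fails* the test if $\psi(x_z)=\psi'(x_{z'})$, and passes it otherwise. A *round* is a set of tests, no two of which share a group.

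*Proof of Theorem 3.* We first turn a formula into rounds, and then turn the rounds into tasks. Let $\gamma=\gamma_0/(28B)$.

**Lemma 4.3.** *Let $1\le k\le M$ and $b=\lceil M/k\rceil$. Take $2k$ equally likely groups, each with features uniform on $\{0,1\}^{3b}$. From a formula, one can efficiently construct $14b$ rounds with the following properties.*

1. *If the formula is satisfiable, some coupling of the groups is supported on tuples that pass every test.*
2. *If it is far from satisfiable, every tuple fails at least $\gamma k$ tests per round on average.*

*Proof.* Split the clauses into $k$ blocks of at most $b$ clauses. Block $i$ has two groups, $(i,0)$ and $(i,1)$. In both, the feature vector assigns values to the variables of the block, and any remaining bits are unused. There are two kinds of test, with short strings padded by zeros.

- For each clause in block $i$, let $f$ be its falsifying assignment. Test $(i,0)$ against $(i,1)$. The map $\psi$ is the restriction to the clause's variables, and $\psi'$ is that restriction XORed with $f$. The test fails exactly when the XOR of the two features falsifies the clause.
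- For each variable, list the blocks containing it. For consecutive blocks $i,i'$ in this list and each $\sigma\in\{0,1\}$, test $(i,\sigma)$ against $(i',\sigma)$. The map $\psi$ is the variable's value, and $\psi'$ is its complement. The test fails exactly when the two copies differ.

Each group is in at most $b+2\cdot3b=7b$ tests. Greedy edge coloring therefore splits the tests into $14b$ rounds, some of which may be empty.

Suppose $v$ is a satisfying assignment. Draw a uniformly random assignment $u$. Give the groups $(i,0)$ the restrictions of $u$, give the groups $(i,1)$ the restrictions of $u\oplus v$, and fill unused bits at random. Every group has uniform features, and every test passes.

Now suppose the formula is far from satisfiable, and fix a tuple. Assign to each variable the XOR of its two values in the first block containing it. A clause violated by this assignment either fails its own test or contains a variable with a failed test. Each failed test accounts for at most $B$ clauses, so at least $\gamma_0M/B$ tests fail. The number of rounds is $14b\le28M/k$, which gives the claim. ∎

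Each round contains at most $k$ tests. Below, $k=ds$ for positive integers $d$ and $s$ to be chosen.

**Rows (a) and (b).** Let $d=\lfloor\log_2c\rfloor$ in row (a), and $d=1$ in row (b). Split each round into $d$ parts of at most $s$ tests. There is one task for each round and each choice of functions $h_1,\dots,h_s:\{0,1\}^3\to\{\pm1\}$. The actions are the vectors $a\in\{\pm1\}^d$.

Suppose $(z,z',\psi,\psi')$ is the $i$-th test of part $u$. A member of $z$ has label $h_i(\psi(x))$, and a member of $z'$ has label $-h_i(\psi'(x))$. Each has loss $1$ if its label differs from $a_u$, and loss $0$ otherwise. Groups outside the round have loss $1/2$. For $d=1$ this is binary classification, with coin-flip labels outside the round.

Fix a tuple, and let $\Sigma_u$ be the sum of its labels in part $u$. The best action has average loss
$$\frac12-\frac1{4k}\sum_{u=1}^d|\Sigma_u|.$$
Now average over the $h_i$. The two labels of a failed test cancel. The two labels of a passed test are independent uniform signs. So if $i$ tests of part $u$ pass, then $\mathbb E|\Sigma_u|=\mathbb E|S_{2i}|$, where $S_l$ denotes a sum of $l$ independent uniform signs.

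Since $\mathbb E|S_{l+1}|-\mathbb E|S_l|=\Pr[S_l=0]$, we have
$$\mathbb E|S_{2i+2}|-\mathbb E|S_{2i}|=\binom{2i}{i}4^{-i}\ge\frac1{2\sqrt s}\qquad(0\le i<s).$$
Hence all tuples that pass every test have the same value $\Lambda_0$ of $\Lambda$, which we can compute. Each failure raises the mean loss of its round by at least $1/(8k\sqrt s)$.

By Lemmas 2.6 and 4.3, the minimum of $\mathcal L$ over fair representations is $\Lambda_0$ if the formula is satisfiable. If the formula is far from satisfiable, the minimum is at least
$$\Lambda_0+\frac{\gamma}{8\sqrt s}.\tag{2}$$
For $s=\lfloor(\gamma/(17\varepsilon))^2\rfloor$, the gap exceeds $2\varepsilon$. Each $\mathcal L_j^*$ is the value of a polynomial-size linear program. So an estimate of OPT within $\varepsilon$ distinguishes the two cases.

**Row (c).** Take $d=1$ and the same labels, with label $0$ outside the round, and use squared loss. For a round with $l$ tests, the best action has average loss $l/k-(\Sigma_1/(2k))^2$. The mean of $\Sigma_1^2$ is twice the number of passed tests. Thus each failure adds $1/(2k^2)$ to the mean loss of its round, and the gap is at least $\gamma/(2s)$. It exceeds $2\varepsilon$ for $s=\lfloor\gamma/(5\varepsilon)\rfloor$. By Lemma 2.6, each $\mathcal L_j^*$ is the value of a constant-size linear program over couplings of the $2k$ labels.

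**Row (d).** Let $d=\lfloor\log_2c\rfloor$. This time, split each round into $s$ parts of at most $d$ tests. There is one task for each part and each $\alpha\in\{0,1\}^3$, with actions $a\in\{\pm1\}^d$. For the $i$-th test $(z,z',\psi,\psi')$ of the part:

- a member of $z$ has loss $1$ if $\psi(x)=\alpha$ and $a_i=-1$;
- a member of $z'$ has loss $1$ if $\psi'(x)=\alpha$ and $a_i=+1$.

All other losses are zero. Each group constrains at most one coordinate of $a$, on an event of probability at most $1/2$. So there is a rule of loss zero whose action is uniform in every group, and $\mathcal L_j^*=0$.

For a tuple, the best action has average loss $1/(2k)$ times the number of tests in the part that fail with common value $\alpha$. Hence $\mathrm{OPT}=0$ if the formula is satisfiable. If it is far from satisfiable, then $\mathrm{OPT}\ge\gamma/(16s)$. This exceeds $\varepsilon$ for $s=\lfloor\gamma/(17\varepsilon)\rfloor$.

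**Running time.** For small $\varepsilon_0$, every row has $k\ge t/C$, where $C$ depends only on $\gamma$. The instance has $2k\cdot2^{3b}$ individuals and at most $14b\cdot2^{8s}$ tasks. Since $d$ and $s$ are fixed, $n\le2^{4M/k}$ for large $M$.

An $O(n^{\delta t})$ algorithm would thus run in time $O(2^{4C\delta M})$. Building the instance and evaluating an output representation cost a further factor $n^{O(1)}=2^{O(M/k)}$. For small enough $\delta$ and $\varepsilon_0$, this contradicts Gap-ETH. ∎

**Remark 4.4.** With $d=1$ and $k=M$, the reduction for row (d) runs in polynomial time. For an unsatisfiable formula, every tuple fails some test. So deciding whether a representation of cost zero exists is NP-hard.

### 4.1 Two Groups, Barycenters and Free Games

Under DP with a fixed number of groups, Lemma 2.6 gives an exact linear program of polynomial size. Equalized odds, which requires $R$ to be independent of $Z$ given $Y$, is hard already for two groups.

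**Corollary 4.5.** *The lower bound in row (a) holds for two groups under equalized odds with a multi-class label.*

*Proof.* Rename the old group $V\in\mathbb Z_{2k}$ and include it among the features. Let the new group $Z$ be an independent uniform bit. With probability $1/2$ the label is the pair $(X,V)$, and the old losses apply. Otherwise the label is $V+Z\in\mathbb Z_{2k}$, and the loss is zero.

Equalized odds for labels of the first kind says that the encoding does not depend on $Z$. For labels of the second kind, it then says that $R$ has the same law given $V=v$ and given $V=v-1$. So the fair representations are exactly those of the old instance, and all losses are halved. ∎

In a *free game*, two players receive independent uniform questions and answer without communicating. Its value is the largest expected payoff they can obtain, where payoffs lie in $[0,1]$. Its size is the number of entries in the payoff table.

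**Corollary 4.6.** *Assume Gap-ETH. There is $\delta>0$ such that, for every small fixed $\varepsilon$, the following quantities cannot be estimated within $\varepsilon$ in the stated time.*

1. *The barycenter value $\min_\nu\frac1K\sum_zW_2^2(\mu_z,\nu)$ of finitely supported distributions on a Euclidean unit ball, in time $O(n^{\delta/\varepsilon})$.*
2. *The value of a free game of size $n$, in time $O(n^{\delta\varepsilon^{-2}\log n})$.*

*Proof.* For (1), use the instance for row (c). Let $\mu_z$ be the law of $m^{-1/2}(Y_1,\dots,Y_m)$ in group $z$. The barycenter value is the minimum over couplings of $\mathbb E\min_a\frac1K\sum_z\|a-y_z\|^2$ [3]. This is the minimum of $\mathbb E\Lambda$, whose gap we computed.

For (2), use the instance for row (a). One player receives $z$ and answers $x$. The other receives $j$ and answers $a$. The payoff is $1-\ell_j(a,x,z)$, so the value is $1-\min\Lambda$. The gap (2) holds for every $d$.

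Keep $s$ as before and take $d=\lceil\sqrt{M/s}\rceil$. Then $b\le d$, and $n\le2^{5d}$ for large $M$. The stated running time is $O(2^{25\delta d^2/\varepsilon^2})=2^{O(\delta M)}$, which contradicts Gap-ETH for small $\delta$. ∎

## 5 Optimal Fair Representation in High Dimension

The scheme in Theorem 2 is polynomial in the number of distinct individuals. We now let the features be bit strings, so that this number is exponential in the input size.

### 5.1 The Threshold for Randomized Representations

Let
$$\theta_K=\frac12-\frac{\mathbb E|S_K|}{2K}.$$
Thus $\theta_2=1/4$, and $\theta_K$ tends to $1/2$, the error of random guessing.

**Theorem 4.** *Fix $K\ge2$ and $\delta>0$. Consider $K$ equally likely groups with uniformly random bit strings as features. Each task has a binary label, which is a non-constant parity of at most $3K$ feature bits, XORed with a bit determined by the group. It is NP-hard to distinguish the following cases.*

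1. *A deterministic DP-fair representation of the form $R(x,z)=x\oplus v_z$ has cost at most $\delta$.*
2. *Every representation has $\mathcal L(R)\ge\kappa(R)(\theta_K-\delta)$. In particular, $\mathrm{OPT}\ge\theta_K-\delta$.*

*Proof.* Each label is balanced in every group, so $\mathcal L_j^*=0$ and cost equals loss.

Håstad [16] proved the following for every $\beta>0$. Given equations $\langle a_e,v\rangle=b_e$ over $\mathbb F_2$, each in three variables, it is NP-hard to tell whether some assignment satisfies a $1-\beta$ fraction or none satisfies more than $1/2+\beta$. Complementing an assignment flips every equation. So in the second case,
$$\big|\mathbb E_e(-1)^{\langle a_e,v\rangle+b_e}\big|\le2\beta\quad\text{for all }v.\tag{3}$$

Take $\beta=\delta/2^K$. Let the feature vector $x=(x^1,\dots,x^K)$ consist of $K$ assignments. For every $K$-tuple of equations $(e_1,\dots,e_K)$, define a task with label
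$$Y=b_{e_z}+\sum_{i=1}^K\langle a_{e_i},x^i\rangle.$$

Suppose $v$ satisfies a $1-\beta$ fraction of the equations. Let $R$ add $v$ to the block $x^z$. Its output $\tilde x$ is uniform in every group. The prediction $\sum_i\langle a_{e_i},\tilde x^i\rangle$ is correct whenever $v$ satisfies $e_z$, so the cost is at most $\beta$.

Now suppose (3) holds. Fix a tuple $(x_z)$, and let $\xi_z=(-1)^{Y(x_z,z)}$ for a random task. For a nonempty set $T$ of groups,
$$\mathbb E\prod_{z\in T}\xi_z=\prod_{i=1}^K\mathbb E_e(-1)^{\langle a_e,\sum_{z\in T}x_z^i\rangle+b_e\mathbf 1[i\in T]}.$$
Any factor with $i\in T$ has absolute value at most $2\beta$, and hence so does the product.

The function $|\sum_z\xi_z|/K$ has $2^K$ Fourier coefficients, each of absolute value at most $1$. Its expectation is therefore at most $\mathbb E|S_K|/K+2^{K+1}\beta$. It follows that
$$\Lambda(\mathbf x)=\frac12-\frac{\mathbb E|\sum_z\xi_z|}{2K}\ge\theta_K-\delta,$$
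and Lemma 2.6 gives the second case. ∎

**Remark 5.1.** Both cases are sharp. Publishing the independent coupling with probability $\kappa$, and the raw record otherwise, gives $\kappa(R)=\kappa$ and loss exactly $\kappa\theta_K$ on these instances. This encoding never looks at the tasks. On the other side, if cost exactly zero is attainable, the vector of all labels is itself a fair representation of cost zero.

### 5.2 Crossing the Threshold with a Quantum Representation

A quantum representation outputs classical data together with a quantum state, and a classifier over it is a measurement. It is DP-fair if the average output state is the same in both groups. Then every measurement has the same outcome distribution in both groups.

**Theorem 5.** *For every $\varepsilon>0$ there is $N$ with the following property. For every distribution with two groups, there is an exactly DP-fair quantum representation, using $2N$ samples and $\lceil\log_2N\rceil$ qubits, whose cost on every binary classification task is at most $\frac12-\frac1\pi+\varepsilon$. It does not depend on the tasks.*

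*Proof.* Call the groups $0$ and $1$. Draw a list of $N$ independent records from each group. Choose a uniform position $i$, and overwrite position $i$ of the individual's own group list with the individual's record. Draw a Haar-random $N\times N$ orthogonal matrix $U$. Publish both lists, the matrix $U$, and a state. The state is the basis vector $e_i$ in group $0$, and $Ue_i$ in group $1$.

The classical data have the same law in both groups. Given those data and the group, $i$ is uniform, so the average state is $I/N$. Hence the representation is fair.

Let $f$ be the optimal DP-fair classifier for a task, and let $r$ be its selection rate. The user runs $f$ independently on all listed records, and writes the $\pm1$ decisions on the diagonals of matrices $F_0$ and $F_1$. Let $G=F_0+UF_1U^\top$. The user measures $O=\operatorname{sign}(G)$, where $\operatorname{sign}(0)=1$.

The expected product of the outcome and the decision of $f$ on the true individual is $\frac1N\mathbb E\operatorname{tr}(OF_0)$ in group $0$. In group $1$ it is $\frac1N\mathbb E\operatorname{tr}(OUF_1U^\top)$. Since $F_0$ and $F_1$ have the same law, conjugating by $U^\top$ shows that these two quantities are equal. Each therefore equals
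$$\rho_N(r)=\frac1{2N}\mathbb E\|G\|_1,$$
where $\|\cdot\|_1$ is the trace norm. The user disagrees with $f$ with probability $(1-\rho_N(r))/2$, and this bounds the cost.

Changing one diagonal sign changes $\|G\|_1$ by at most $2$. So $\rho_N$ is $2$-Lipschitz, and it is symmetric about $r=1/2$. It suffices to find its limit for $0<r<1/2$, and convergence is then uniform. Up to an error $O(N^{-1/2})$, we may assume that both matrices have exactly $l=\lfloor rN\rfloor$ positive signs.

Let $\vartheta_1,\dots,\vartheta_l$ be the principal angles between the positive eigenspaces of $F_0$ and $UF_1U^\top$. The eigenvalues of $G$ are $\pm2\cos\vartheta_i$, together with $-2$ of multiplicity $N-2l$.

For two independent random subspaces of relative dimension $r<1/2$, Wachter's law [27] (see also [10]) says that the empirical distribution of the $\cos^2\vartheta_i$ converges to the density
$$\frac{\sqrt{y(y_+-y)}}{2\pi r\,y(1-y)}\quad\text{on }[0,y_+],\qquad y_+=4r(1-r).$$
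Write $1-2r=\cos\phi$ with $0<\phi<\pi/2$, so that $y_+=\sin^2\phi$. Then
$$\lim_N\rho_N(r)=\cos\phi+\frac1\pi\int_0^{y_+}\frac{\sqrt{y_+-y}}{1-y}\,dy=\cos\phi+\frac2\pi(\sin\phi-\phi\cos\phi).$$
The derivative in $\phi$ is $-(1-2\phi/\pi)\sin\phi\le0$. So the limit is at least its value $2/\pi$ at $\phi=\pi/2$. Taking $N$ large completes the proof. ∎

**Remark 5.2.** For $N=1$ the construction is classical, and its cost is at most $r(1-r)\le1/4$. So for two groups, the threshold in Theorem 4 is achievable on every instance. On instances in the second case of that theorem, the quantum representation beats every classical one, whatever its running time.

## 6 Conclusion and Future Work

We determined the complexity of minimizing the cost of fair representation. For tabulated data, short lists of individuals are near-optimal representations under every linear criterion. Under Gap-ETH, optimizing over these lists gives the best possible exponent. For high-dimensional data, it is NP-hard to improve on an encoding that ignores the tasks. Any stronger guarantee for an efficient method must therefore use assumptions about the data or the tasks.

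Finding natural assumptions of this kind, such as log-concave features with linear tasks, is the main open direction. It would also be useful to replace Gap-ETH by ETH in Theorem 3. Finally, we do not know the optimal constant in Theorem 5. Tsirelson's bound [6], applied to Example 2.7, shows that it is at least $(2-\sqrt2)/4\approx0.146$.
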